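# The Effective Sample Size of Regularized Data-Enabled Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well regularized data-enabled predictive control (DeePC) controls the true stochastic linear system. We assume nondegenerate Gaussian noise of level $\sigma\le1$, a stable or stabilized experiment of length $T$ with sub-Gaussian excitation, and a quadratic tracking cost. Consider any regularizer, convex or not, that is nondecreasing along rays, is independent of the noise, and carries $\mathsf I$ nats of information about the excitation. We prove that its worst-case regret over a ball of initial conditions and references is at least of order $\sigma^2/\min\{T,1+\mathsf I\}$, even if its weight is chosen with hindsight. This order is attained for i.i.d. symmetric excitation and long enough records when the past window holds as many outputs as the system has states. Hence no fixed regularizer of this kind is consistent, including the $\ell_q$ regularizers derived from Wasserstein robustness. We also study $\ell_q$-regularized DeePC in closed loop, with monotone regulation costs, noise in every output, and many independent Gaussian experiments. At a low signal-to-noise ratio (SNR) it fails to stabilize any given exponentially unstable system, however it is tuned. For a first-order system with pole $A$ and an exactly enforced initial condition, the threshold is $|A|=1+\mathrm{SNR}$.

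## I. Introduction

DeePC replaces the model in a predictive controller by a matrix of recorded trajectories, and plans by choosing a linear combination $g$ of its columns [2], [3]. A noisy matrix typically has full row rank, so every plan is feasible and a penalty on $g$ must enforce the dynamics. Coulson, Lygeros and Dörfler [1] derived such penalties from Wasserstein distributional robustness. A norm on the data gives the regularizer, and the radius of the ambiguity set gives its weight.

Their goal was to minimize the expected cost on the unknown system. Their guarantee concerns a different quantity, namely the data-based objective when the data are drawn again. This leaves open whether some norm and radius reach the goal as the record grows.

Later guarantees on the true system bound the effect of small noise [4]–[6]. Norm regularizers are known to bias the solution, which motivated a projection-based alternative [7]. The closest work is [8], which shows that the squared 2-norm cannot suppress prediction slack without also penalizing the input, and leaves the 1-norm to future work. The optimism of DeePC is analyzed in [9], [10], and the geometry of the 1-norm in [11]. Two semidefinite programs for data-driven LQR are shown to be inconsistent in [12]. Lower bounds of Cramér–Rao type for arbitrary data-driven predictive controllers appear in [13]. To our knowledge, no earlier result bounds the true cost from below over a general class of regularizers and all their weights.

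*Contributions:* In the setting of the abstract, we show that the effective sample size of DeePC is $\min\{T,1+\mathsf I\}$. A longer record improves the order of the worst-case regret only to the extent that the regularizer knows the experiment. The lower bound holds at every record length, and the matching upper bound uses instrumental variables, which were introduced to DeePC in [14]. We then obtain the stabilization threshold. Finally, for stable systems with uniform excitation and Gaussian noise in every output, we show that 1-norm DeePC eventually ignores both its measurements and its reference.

*Organization:* Section II states the problem and Section III collects tools. Section IV proves the bounds on the regret. Section V contains two analytical case studies, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{MI}$ is mutual information in nats. A random vector $X$ is $K$-sub-Gaussian if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{K^2\|\theta\|^2/2}$ for all $\theta$. The symbol $\lesssim$ hides constants whose dependence is specified in each proof or statement.

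## II. Problem Statement

Consider the system
$$
x(t+1)=Ax(t)+Bu(t)+\sigma Ev(t),\qquad y(t)=Cx(t)+Du(t)+\sigma Fv(t), \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and independent standard Gaussian vectors $v(t)$. The pair $(A,B)$ is controllable and $(A,C)$ is observable.

Fix a past horizon $T_{\rm ini}$, at least the lag of the system, and a future horizon $T_{\rm f}$. Put $L=T_{\rm ini}+T_{\rm f}$. A record $(\hat u,\hat y)$ of length $T$ gives Hankel matrices of depth $L$ with $N=T-L+1$ columns. As in [1], their past and future blocks are $U_{\rm p},Y_{\rm p},U_{\rm f},Y_{\rm f}$.

**Assumption 1 (Experiment):** The record starts from rest with $\hat u=\mathcal K\hat y+d$. Here $\mathcal K$ is a strictly causal, internally stabilizing LTI controller, and $\mathcal K=0$ is allowed if $A$ is Schur stable. The excitation $d\in\mathbb R^{mT}$ is independent of $v$ and $K$-sub-Gaussian, with $K$ independent of $T$.

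This covers Gaussian, uniform and binary white excitation, as well as stably filtered versions of them.

A *task* $\tau=(z,u_{\rm r},y_{\rm r})$ consists of a past window $z=\operatorname{col}(u_{\rm ini},y_{\rm ini})$ and two references. Let $\mathcal T$ be the unit ball of tasks. Fix a linear estimator of the current state from $z$ that is exact in the absence of noise. Propagating its estimate gives the prediction $Pz+Gu$, where $G$ is the Toeplitz matrix of Markov parameters. The cost is
$$
\mathcal J_\tau(u)=\|u-u_{\rm r}\|^2+\|Pz+Gu-y_{\rm r}\|^2,\qquad u\in\mathcal U, \tag{2}
$$
where $\mathcal U$ is closed and convex and has $0$ in its interior. Its minimizer is $u^\star(\tau)$.

For the best linear unbiased estimator and a flat prior on the initial state, (2) is the expected tracking cost on (1), up to a constant. Positive definite stage weights can be absorbed into the coordinates.

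Regularized DeePC solves
$$
\begin{aligned}
\underset{g\in\mathbb R^N}{\text{minimize}}\quad&\|U_{\rm f}g-u_{\rm r}\|^2+\|Y_{\rm f}g-y_{\rm r}\|^2+\psi(Y_{\rm p}g-y_{\rm ini})+\varphi(R(g))\\
\text{subject to}\quad&U_{\rm p}g=u_{\rm ini},\quad U_{\rm f}g\in\mathcal U .
\end{aligned} \tag{3}
$$

**Definition II.1:** A *regularizer* is a function $R:\mathbb R^N\to[0,\infty]$ with $R(0)=0$ and $R(sg)\le R(g)$ for all $s\in[0,1]$. A *tuning* is a pair $(\varphi,\psi)$ of $[0,\infty]$-valued functions that vanish at $0$, with $\varphi$ nondecreasing.

Norms, elastic nets and cardinality penalties are regularizers. The choice $\varphi(t)=\epsilon t$ is the usual weight, and $\psi$ may be a soft or a hard constraint.

For each task, select any minimizer of (3) with finite objective, and call its input $u(\tau)$. The *regret* is
$$
\mathrm{Reg}=\sup_{\tau\in\mathcal T}\big[\mathcal J_\tau(u(\tau))-\mathcal J_\tau(u^\star(\tau))\big]\ \ge\ \sup_{\tau\in\mathcal T}\|u(\tau)-u^\star(\tau)\|^2 . \tag{4}
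$$
We set $\mathrm{Reg}=\infty$ if some task has no such minimizer. The same regularizer and tuning serve all tasks.

**Definition II.2:** Let $(R_\mu)$ be a countable family of regularizers and $M$ a random index. We say that $R_M$ has *information at most* $\mathsf I$ if $(M,d)$ is independent of $v$ and $\mathrm{MI}(M;d)\le\mathsf I$. We write
$$
n_{\rm eff}=\min\{T,1+\mathsf I\}.
$$

The family may be designed with knowledge of the true system, $T$ and $\sigma$. A regularizer fixed before the experiment has $\mathsf I=0$.

## III. Preliminaries

### A. Prediction Residuals

Put
$$
\Phi=\operatorname{col}(U_{\rm p},Y_{\rm p},U_{\rm f}),\qquad \Delta=Y_{\rm f}-[P\ \ G]\,\Phi .
$$
Each window of the record is a noise-free trajectory plus the response to the noise inside that window. The predictor is exact on the first part. Hence the $j$th column of $\Delta$ is $\sigma\sum_{i=0}^{L-1}\Lambda_iv(j+i)$ for fixed matrices $\Lambda_i$. In particular, $\Delta$ is independent of $(M,d)$.

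**Assumption 2 (Nondegenerate Noise):** The matrix $G^{\top}\sum_i\Lambda_i\lambda^i$ is nonzero for every complex $\lambda$ with $|\lambda|=1$.

In words, at each frequency the noise disturbs the prediction of some output direction that the input can reach.

**Remark III.1:** Suppose that a block of $v$ enters only the output equation, through an invertible matrix, and that $T_{\rm f}>2n$. Suppose also that the transfer matrix has no pole on the unit circle and is nowhere the zero matrix there. Then Assumption 2 holds.

To see this, write the transfer matrix as $\mathcal N(\lambda)/\chi(\lambda)$ with $\chi(\lambda)=\det(\lambda I-A)$. Sensor noise $y_0\lambda^k$ produces a residual $e_k=y_0\lambda^k-CA^k\xi$ for some $\xi$. The matrix $G^\top$ runs the transposed system backward in time. So $G^\top e=0$ gives $\mathcal N(\mathsf s^{-1})^\top e=0$ for $n\le k<T_{\rm f}$, where $\mathsf s$ is the shift. Applying $\chi(\mathsf s)$ removes the free response and leaves $\chi(\lambda)\mathcal N(\lambda^{-1})^\top y_0=0$. This fails for some $y_0$.

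### B. Gaussian Width and Information

For a nonempty set $S\subset\mathbb R^N$ and a standard Gaussian vector $\zeta$, define
$$
\|\xi\|_S=\sup_{g\in S}|\langle\xi,g\rangle|,\qquad W(S)=\mathbb E\|\zeta\|_S .
$$
Considering one $g$ at a time gives $\operatorname{rad}(S):=\sup_{g\in S}\|g\|\le\sqrt{\pi/2}\,W(S)$.

We use two published results. The first is Talagrand's comparison theorem [15], [16, Theorem 4.1]. For a $K$-sub-Gaussian $X$ and an absolute constant $c$,
$$
\mathbb P\big\{\|X\|_S>cK\,(W(S)+t\operatorname{rad}(S))\big\}\le2e^{-t^2}\qquad(t\ge0). \tag{5}
$$
The second is the Donsker–Varadhan inequality, used here as in [17]. If $\Xi\ge0$, and $M'$ has the law of $M$ and is independent of $X$, then
$$
\mathbb E\,\Xi(M,X)\le\mathrm{MI}(M;X)+\log\mathbb Ee^{\Xi(M',X)}. \tag{6}
$$

**Lemma III.1:**

(a) Let $X\in\mathbb R^N$ be $K$-sub-Gaussian, let $\mathrm{MI}(M;X)\le\mathsf I$, and let $W(S_\mu)\le w$ for every $\mu$. Then $\mathbb E\|X\|_{S_M}^2\lesssim K^2w^2\min\{N,1+\mathsf I\}$, with an absolute constant.

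(b) Let $Z$ be a nonzero seminorm of a standard Gaussian vector. Then $\mathbb P\{Z\le\eta\,\mathbb EZ\}\le2\eta^{2/3}$ for $0<\eta\le1/2$.

(c) Under Assumption 2, there is $\kappa>0$, independent of $T$ and $\sigma$, such that $\mathbb E\sup_{g\in S}\|G^\top\Delta g\|\ge\kappa\sigma W(S)$ for every fixed $S$.

*Proof:* (a) By (5) and the bound on the radius, $\mathbb E\exp(\|X\|_{S_\mu}^2/(c'Kw)^2)\le2$ for an absolute constant $c'$. Then (6) gives the bound with $1+\mathsf I$. The bound with $N$ follows from $\|X\|_S\le\operatorname{rad}(S)\|X\|$.

(b) Let $\ell$ be the Lipschitz constant of the seminorm. The seminorm dominates the modulus of a linear functional of norm $\ell$, so the probability is at most $\eta\,\mathbb EZ/\ell$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le\ell^2$, so the probability is also at most $4\ell^2/(\mathbb EZ)^2$. Take the geometric mean of the two bounds with weights $2/3$ and $1/3$.

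(c) Parseval's identity and Assumption 2 give $\mathbb E\|G^\top\Delta g\|^2\ge\kappa_0^2\sigma^2\|g\|^2$ for some $\kappa_0>0$. Let $\nu_1,\dots,\nu_{mT_{\rm f}}$ be independent, with $\nu_i$ distributed as the $i$th row of $G^\top\Delta$. Their sum has covariance at least $\kappa_0^2\sigma^2I$, so it is distributed as $\kappa_0\sigma\zeta$ plus an independent centered vector. By Jensen's inequality,
$$
\kappa_0\sigma W(S)\le\mathbb E\Big\|\sum_i\nu_i\Big\|_S\le mT_{\rm f}\,\mathbb E\sup_{g\in S}\|G^\top\Delta g\|.\qquad\blacksquare
$$

## IV. Main Results

In this section, constants may depend on the system matrices, $\mathcal K$, $K$, $P$, $\mathcal U$ and the horizons. They never depend on $T$, $\sigma$, $\mathsf I$, the regularizer or the tuning.

**Theorem IV.1 (Regret Lower Bound):** Under Assumptions 1 and 2 there is $c_0>0$ with the following property. Let $T\ge L$, $\sigma\in(0,1]$ and $\beta\in(0,1)$, and let the regularizer have information at most $\mathsf I$. On an event of probability at least $1-\beta$, every tuning and every selection of minimizers satisfy
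$$
\mathrm{Reg}\ \ge\ c_0\,\beta^8\,\frac{\sigma^2}{\min\{T,1+\mathsf I\}} .
$$

One event serves all tunings. The weight may therefore be chosen after seeing the record and the true system.

**Theorem IV.2 (Matching Upper Bound):** Let Assumption 1 hold and let $pT_{\rm ini}=n$. Let the entries of $d$ be i.i.d., symmetric and not almost surely zero. For each $\beta\in(0,1)$ there are $C_0$ and $T_0$, depending also on the law of these entries, with the following property. For all $T\ge T_0$, $\sigma\in(0,1]$ and $\mathsf I\ge0$, some convex regularizer with information at most $\mathsf I$ and some tuning achieve
$$
\mathrm{Reg}\ \le\ C_0\,\frac{\sigma^2}{\min\{T,1+\mathsf I\}}
$$
with probability at least $1-\beta$. For $\mathsf I=0$ one can take $R(g)=\|g\|$.

The condition $pT_{\rm ini}=n$ covers single-output systems with $T_{\rm ini}=n$ and full state measurement with $T_{\rm ini}=1$. In these cases no fixed regularizer improves on the order of the 2-norm. Reaching the order $\sigma^2/T$ takes a number of nats proportional to $T$.

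A regularizer that depends on the recorded outputs falls outside Definition II.2. Even then, consistency requires unbounded information.

**Corollary IV.1 (Arbitrary Data Dependence):** Let Assumptions 1 and 2 hold and let $\sigma\le1$. Let $M$ be any function of the record with entropy at most $\mathsf I$. With probability at least $1/2$, every tuning of $R_M$ satisfies $\mathrm{Reg}\ge c_04^{-8}e^{-16\mathsf I}\sigma^2$.

Thus cross-validation over a fixed finite list of regularizers, with freely tuned weights, does not remove the floor.

**Remark IV.1:** The penalty in [1, Algorithm 2] is
$$
\epsilon\max\{\ell\|\operatorname{col}(g,0)\|_*,\ \lambda_{\rm ini}\|\operatorname{col}(g,-1)\|_*\},
$$
where $\ell$ is a Lipschitz constant of the output cost. Suppose that the norm is invariant under a sign change of the last coordinate. Then this convex function is minimal at $g=0$. Up to a constant it is a regularizer with $\mathsf I=0$, and Theorem IV.1 applies to all radii $\epsilon$ at once. For $\ell_q$ norms it has the form $\varphi(\|g\|_q)$, so $\lambda_{\rm ini}$ may be chosen with hindsight too. Remark IV.2 below covers a Lipschitz output cost, as required in [1].

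The lower bound rests on a conflict. An accurate controller must find true trajectories cheap to synthesize. It must also find no cheap combination whose noise appears to help. The first lemma derives both facts from the applied inputs alone, by an envelope argument (cf. [18]).

For vectors $z,u_0,\bar u$ and $s\in[0,1]$, define the task $\tau_s$ by its window $z$ and the references
$$
u_{\rm r}(s)=u_0+\bar u-s(I+G^\top G)\bar u,\qquad y_{\rm r}=Pz+Gu_0+G\bar u .
$$
The gradient of $\mathcal J_{\tau_s}$ vanishes at $u_s^\star=u_0+(1-s)\bar u$.

Fix $r>0$ so small that $\tau_s\in\mathcal T$ and $u_s^\star\in\mathcal U$ whenever $\|\operatorname{col}(z,u_0)\|\le r$ and $\|\bar u\|\le r$. Let $\delta$ be the supremum of $\|u(\tau_s)-u_s^\star\|$ over these tasks. By (4), $\mathrm{Reg}\ge\delta^2$.

**Lemma IV.1:** Suppose that $\mathrm{Reg}<\infty$, and put $\gamma=2r\|I+G^\top G\|\,\delta$. Then:

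(a) some $g_1$ satisfies $\varphi(R(g_1))\le\gamma$ and $\|U_{\rm f}g_1\|\ge r-\delta$;

(b) every $g$ with $\|\Phi g\|\le r$ satisfies
$$
2r\|G^\top\Delta g\|-\|\Delta g\|^2\le\varphi(R(g))+\gamma .
$$

*Proof:* Take $g$ with $\|\Phi g\|\le r$, set $\operatorname{col}(z,u_0)=\Phi g$, and let $\|\bar u\|=r$. Write $a=(I+G^\top G)\bar u$, and let $J(s)$ be the optimal value of (3) for the task $\tau_s$.

The function $J(s)-\|u_{\rm r}(s)\|^2$ is an infimum of affine functions of $s$. It has the finite supergradient $2\langle u(\tau_s),a\rangle$ at every $s\in[0,1]$. It is therefore Lipschitz and equals the integral of these supergradients. Since $u_s^\star-u_{\rm r}(s)=sG^\top G\bar u$, we obtain
$$
J(1)-J(0)=2\int_0^1\langle u(\tau_s)-u_{\rm r}(s),a\rangle\,ds\ \ge\ \|G\bar u\|^2+\|G^\top G\bar u\|^2-\gamma .
$$
The vector $g$ is feasible for $\tau_1$ and incurs no $\psi$-penalty. Hence
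$$
J(1)\le\|G^\top G\bar u\|^2+\|\Delta g-G\bar u\|^2+\varphi(R(g)).
$$
Combining the two inequalities gives
$$
J(0)+2\langle G\bar u,\Delta g\rangle-\|\Delta g\|^2\le\varphi(R(g))+\gamma . \tag{7}
$$
For (b), use $J(0)\ge0$ and maximize over $\bar u$.

For (a), take $g=0$ in (7), which gives $J(0)\le\gamma$. Let $g_1$ be the selected minimizer for this task $\tau_0$. Then $\varphi(R(g_1))\le J(0)\le\gamma$ and $\|U_{\rm f}g_1-\bar u\|\le\delta$. $\blacksquare$

The next lemma reduces all tunings to two sets that depend only on the regularizer.

**Lemma IV.2:** Let $R$ be a regularizer, let $S_t=\{g:R(g)\le t\}$ for $t\in[0,\infty]$, and let $w>0$. There are sets $S^-$ and $S^+$ with $W(S^-)\le w=W(S^+)$ such that, for every $t$,
$$
S_t\subset S^-\qquad\text{or}\qquad S^+\subset\operatorname{cl}S_t .
$$

*Proof:* Let $S^-$ be the union of $\{0\}$ and all $S_t$ with $W(S_t)\le w$. Monotone convergence gives $W(S^-)\le w$.

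Let $\mathbb B$ be the closed ball of radius $\sqrt{\pi/2}\,w$. For each $t$ with $W(S_t)>w$, which includes $t=\infty$, put $Z_t=\operatorname{cl}(S_t\cap\mathbb B)$. The set $S_t$ is star-shaped about $0$, so it either lies in $\mathbb B$ or contains a boundary point of $\mathbb B$. In both cases $W(Z_t)\ge w$.

The sets $Z_t$ are nested, compact and star-shaped. Let $Z$ be their intersection. By compactness, $\|\zeta\|_{Z_t}$ decreases to $\|\zeta\|_Z$, so dominated convergence gives $w\le W(Z)<\infty$. Take $S^+=(w/W(Z))Z$, which is contained in $Z$. $\blacksquare$

*Proof of Theorem IV.1:* Let $w>0$, to be chosen below, and let $S^\pm$ be the sets of Lemma IV.2 for $R_M$.

By internal stability, each row of $\Phi$ is a linear image of $\operatorname{col}(d,v)$ under a map whose norm is bounded uniformly in $T$ and $\sigma\le1$. It is therefore sub-Gaussian with a bounded constant. Its mutual information with $M$ is at most $\mathrm{MI}(M;(d,v))=\mathrm{MI}(M;d)\le\mathsf I$. Each row of $\Delta$ is sub-Gaussian with a constant $\lesssim\sigma$ and is independent of $M$.

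Lemma III.1(a) thus gives a constant $c_1$ such that
$$
\mathbb E\sup_{S^-\cup S^+}\|\Phi g\|^2\le c_1w^2n_{\rm eff},\qquad \mathbb E\sup_{S^+}\|\Delta g\|^2\le c_1\sigma^2w^2 .
$$
Put $\eta=(\beta/6)^{3/2}$. Apply Markov's inequality to these two bounds, and apply Lemma III.1(b) and (c) conditionally on $M$. With probability at least $1-\beta$,
$$
\sup_{S^-\cup S^+}\|\Phi g\|^2\le\frac{3c_1w^2n_{\rm eff}}{\beta},\qquad
\sup_{S^+}\|\Delta g\|^2\le\frac{3c_1\sigma^2w^2}{\beta},\qquad
\sup_{S^+}\|G^\top\Delta g\|>\eta\kappa\sigma w. \tag{8}
$$
Choose $w=c_2\beta^{5/2}n_{\rm eff}^{-1/2}$. For a small enough constant $c_2$, the first bound in (8) is below $r^2/4$ and the second is below $r\eta\kappa\sigma w$. The event (8) does not involve the tuning.

Fix any tuning on this event. If $\mathrm{Reg}=\infty$ or $\delta>r/2$, the claim holds for small $c_0$. Otherwise the vector $g_1$ of Lemma IV.1(a) has $\|\Phi g_1\|\ge r/2$, so $g_1\notin S^-$. With $t=R(g_1)$, Lemma IV.2 then gives $S^+\subset\operatorname{cl}S_t$.

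On $S_t$ we have $\varphi(R(g))\le\gamma$. By Lemma IV.1(b),
$$
2r\|G^\top\Delta g\|-\|\Delta g\|^2\le2\gamma
$$
for all $g\in S_t$ with $\|\Phi g\|\le r$. Since $\|\Phi g\|<r/2$ on $S^+$, this inequality extends to $S^+$ by continuity. The last two bounds in (8) now give $2\gamma\ge r\eta\kappa\sigma w$. Therefore $\delta\gtrsim\beta^4\sigma n_{\rm eff}^{-1/2}$, and $\mathrm{Reg}\ge\delta^2$ proves the claim. $\blacksquare$

**Remark IV.2:** For fixed $\mathsf I$ and $\beta$ and small $\sigma$, the floor of order $\sigma^2$ survives two changes of benchmark.

First, let $F$ have full row rank. Replacing the flat prior by a fixed nondegenerate centered Gaussian prior moves $P$, and hence $u^\star$, by $\lesssim\sigma^2$. This is negligible against $\delta\gtrsim\sigma$.

Second, replace the squared output error $\|e\|^2$, in both the true cost and (3), by the Lipschitz Huber loss, which equals $2\|e\|-1$ for $\|e\|>1$. The bound on $\delta$ used only that the loss lies between $0$ and $\|e\|^2$, so it still holds. Choose $r$ with $r\|G\|\le1/2$. At $u_s^\star$ the mean output error then has norm at most $1/2$, so Markov's inequality bounds the gradient of the expected cost by $\lesssim\sigma^2$. By strong convexity in $u$, the true minimizer lies within $\lesssim\sigma^2$ of $u_s^\star$.

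*Proof of Corollary IV.1:* For each fixed $\mu$, Theorem IV.1 with zero information gives an exceptional event $\mathcal B_\mu$ of probability at most $\beta$. Apply (6) with $X=(d,v)$ and $\Xi(\mu,X)=\log(1/\beta)\mathbf 1_{\mathcal B_\mu}$. This yields
$$
\mathbb P(\mathcal B_M)\log(1/\beta)\le\mathsf I+\log2 .
$$
Take $\beta=e^{-2\mathsf I}/4$. $\blacksquare$

*Proof of Theorem IV.2:* Constants may now depend on $\beta$ and on the law of the excitation.

*Step 1: instruments.* For $k\le N-n$, let $\Omega_k$ have $j$th column
$$
\operatorname{sgn}\operatorname{col}(d(j-n),\dots,d(j+L-1))
$$
for $n<j\le n+k$, and zero columns otherwise. Its entropy is at most $m(k+n+L)\log3$.

Let $\Pi$ map an excitation segment of length $n+L$, applied to the noise-free loop at rest, to the vector $\operatorname{col}(z,u)$ of its last $L$ steps. This map is onto. Indeed, the excitation can generate any input sequence, the first $n$ inputs reach any state, and the observability matrix of depth $T_{\rm ini}$ is square and invertible.

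Independence and symmetry give $\mathbb E\,\Phi\Omega_k^\top=k\,\mathbb E|d_1|\,\Pi$, where $d_1$ is one entry of $d$. Each entry of $\Phi\Omega_k^\top$ has the form $\sum_{i,j}\Gamma_{ij}e_i\operatorname{sgn}(e_j)$, with $e=\operatorname{col}(d,v)$ and $\|\Gamma\|_F^2\lesssim k$. Terms belonging to different unordered pairs $\{i,j\}$ are uncorrelated, so the variance is $\lesssim k$. Also $\mathbb E\|\Delta\Omega_k^\top\|_F^2\lesssim\sigma^2k$, because $\Delta$ is independent of $d$.

Hence, for $k$ above a constant $k_0$, with probability at least $1-\beta/2$,
$$
\sigma_{\min}(\Phi\Omega_k^\top)\gtrsim k,\qquad\|\Delta\Omega_k^\top\|\lesssim\sigma\sqrt k . \tag{9}
$$

Let $T_0=k_0+n+L$ and $k=\min\{N-n,\lfloor\mathsf I/(m\log3)\rfloor-n-L\}$. There are two cases.

- If $k\ge k_0$, take $\Omega=\Omega_k$. Then $k\gtrsim n_{\rm eff}$.
- Otherwise $n_{\rm eff}\lesssim1$, and we take $\Omega=I_N$. Applying (9) to $\Omega_{N-n}$, whose norm is $\lesssim\sqrt N$, gives $\sigma_{\min}(\Phi)\gtrsim\sqrt N$. Markov's inequality gives $\|\Delta\|\lesssim\sigma\sqrt N$ with probability at least $1-\beta/2$.

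In both cases there are deterministic $s_0,\eta>0$ such that, with probability at least $1-\beta$, the matrix $\bar\Phi=\Phi\Omega^\top$ has full row rank and
$$
\|\bar\Phi^\dagger\|\le1/s_0,\qquad\|\Delta\Omega^\top\|\le\eta,\qquad\theta:=\eta/s_0\lesssim\sigma n_{\rm eff}^{-1/2}.
$$

*Step 2: the controller.* Take $R(g)=\min\{\|\alpha\|:g=\Omega^\top\alpha\}$, with $R=\infty$ off the range of $\Omega^\top$. This regularizer has information at most $\mathsf I$. Enforce $Y_{\rm p}g=y_{\rm ini}$ exactly, and take $\varphi(t)=4b\eta t$. Here $b\ge1$ bounds $\|Pz+Gu^\star-y_{\rm r}\|$ on $\mathcal T$.

Write $\mathcal J(u,e)=\|u-u_{\rm r}\|^2+\|Pz+Gu+e-y_{\rm r}\|^2$. Then (3) minimizes
$$
\mathcal J(u,e)+4b\eta\|\alpha\|\quad\text{subject to}\quad\bar\Phi\alpha=\operatorname{col}(z,u),\quad e=\Delta\Omega^\top\alpha,\quad u\in\mathcal U.
$$
This problem is feasible and coercive. Let $(\alpha,u,e)$ solve it.

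Convexity and the optimality of $u^\star$ give $\mathcal J(u,e)\ge\mathcal J(u^\star,0)-2b\eta\|\alpha\|$. The competitor $\bar\Phi^\dagger\operatorname{col}(z,u^\star)$ has objective exceeding $\mathcal J(u^\star,0)$ by $\lesssim\theta$. Thus $\|e\|\le\eta\|\alpha\|\lesssim\theta$, and $u$ is bounded.

Now put $\rho=\|u-u^\star\|$ and compare with $\alpha+\bar\Phi^\dagger\operatorname{col}(0,u^\star-u)$. This competitor changes both $e$ and the penalty by $\lesssim\theta\rho$. Hence $\mathcal J(u,e)-\mathcal J(u^\star,e)\lesssim\theta\rho$, and
$$
\rho^2\le\mathcal J_\tau(u)-\mathcal J_\tau(u^\star)=\mathcal J(u,e)-\mathcal J(u^\star,e)-2\langle G(u-u^\star),e\rangle\lesssim\theta\rho .
$$
It follows that $\rho\lesssim\theta$ and $\mathrm{Reg}\lesssim\theta^2$. $\blacksquare$

## V. Case Studies

The preceding results concern the worst task in a ball, under a common tuning. We now analyze two $\ell_q$ configurations in which the cost and the tuning may change at every time step.

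Throughout this section, $F$ has full row rank, $\mathcal U$ is the whole space, and the penalty is $\varphi(\|g\|_q)$. An *admissible design* has the following ingredients:

- a finite, strictly increasing $\varphi$, and any $\psi$ as in Definition II.1;
- a cost $f_1(u)+f_2(y-y_{\rm r})$ in place of the quadratic one, where $f_1$ is a nondecreasing function of the absolute values of the entries of $u$, and $f_2$ is minimal at $0$.

We assume that minimizers exist. This class includes the 1-norm cost and regularizer used in the simulations of [1].

Let $H$ be the full data matrix and put $|h|_N=\min\{\|g\|_q:Hg=h\}$. For $q=1$ this is the atomic norm of [11]. Let $g$ be optimal and $h=Hg$. If a trajectory $h'$ satisfies the input constraint on the past window and has no larger value of $f_1+f_2+\psi$, then strict monotonicity of $\varphi$ gives
$$
|h|_N\le\|g\|_q\le|h'|_N. \tag{10}
$$

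### A. A Stabilization Threshold

Let the columns of $H$ be $N$ independent experiments of length $L$, each started from rest with standard Gaussian white input. Let $\sigma>0$ be arbitrary and $y_{\rm r}=0$. The first planned input is applied at each step.

We say that the loop *diverges* if, for every $\beta>0$, some initial condition leads to exponential growth with probability at least $1-\beta$ over the online noise.

**Theorem V.1 (Stabilization Threshold):** Fix $q\in[1,\infty]$ and the horizons. Each conclusion below holds on an event whose probability tends to one as $N\to\infty$.

(a) If $A$ has spectral radius greater than one, there is $\sigma_0$ such that, for each $\sigma\ge\sigma_0$, the loop diverges for every admissible design.

(b) Consider the first-order system
$$
y(t)=Ay(t-1)+Bu(t)+\sigma v(t),\qquad B\ne0,
$$
with $T_{\rm ini}=1$ and $Y_{\rm p}g=y_{\rm ini}$ enforced exactly. Put $\mathrm{SNR}=B^2/\sigma^2$. If $|A|>1+\mathrm{SNR}$, the loop diverges for every admissible design. If $|A|<1+\mathrm{SNR}$, some admissible design makes it exponentially input-to-state stable.

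In (b), least squares on the same data is consistent, so certainty equivalence stabilizes the system at every positive SNR. The obstruction therefore comes from the algorithm. The threshold resembles the condition $A^2<1+\mathrm{SNR}$ for control over a Gaussian channel [21], although here no channel is present.

*Proof:* The columns of $H$ have a covariance $\Sigma\succ0$. Put $|h|_\Sigma^2=h^\top\Sigma^{-1}h$. Equivalently, $|h|_\Sigma^2$ is the least total energy of input and normalized noise that produces $h$ from rest.

The dual norm of $|\cdot|_N$ is $\xi\mapsto\|H^\top\xi\|_{q'}$, where $1/q+1/q'=1$. Divide it by $(N\,\mathbb E|\zeta_1|^{q'})^{1/q'}$, or by $\sqrt{2\log N}$ if $q'=\infty$. For each $\xi$, the quotient converges in probability to $(\xi^\top\Sigma\xi)^{1/2}$. Pointwise convergence in probability of convex functions is uniform on compact sets [19]. (The resulting roundness is a case of Dvoretzky's phenomenon [20].) Dualizing, for each $\eta\in(0,1]$ and with probability tending to one, (10) implies
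$$
|h|_\Sigma^2\le(1+\eta)|h'|_\Sigma^2. \tag{11}
$$

(a) Let $\sigma\ge1$ and $\eta=\sigma^{-2}$. Take $h'$ with past $z$ and zero future inputs and outputs. Since $F$ has full row rank, (11) gives
$$
\|u_{\rm ini}\|^2+\|u\|^2\le(1+\eta)\big(\|u_{\rm ini}\|^2+c\,\sigma^{-2}\|z\|^2\big),
$$
with $c$ independent of $\sigma$. Thus $\|u\|\lesssim\|z\|/\sigma$ for every design.

The loop state $\xi=\operatorname{col}(x,z)$ obeys a linear recursion driven by $u$ and $\sigma v$. Its matrix $\mathcal A$ has the same spectral radius as $A$. Choose $\rho>1$ below this radius and different from the modulus of every eigenvalue. Split $\xi=\xi_++\xi_-$ along the spectral subspaces outside and inside the circle of radius $\rho$. In suitable norms and for some $\theta>0$,
$$
\|\mathcal A\xi_+\|\ge(\rho+\theta)\|\xi_+\|,\qquad\|\mathcal A\xi_-\|\le(\rho-\theta)\|\xi_-\|.
$$
For large $\sigma$, the margin $\theta$ absorbs the effect of the input. Then $V=\|\xi_+\|-\|\xi_-\|$ satisfies
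$$
V(t+1)\ge\rho V(t)-c'\sigma\|v(t)\|. \tag{12}
$$
The series $\sum_t\rho^{-t}\|v(t)\|$ is almost surely finite. A large $V(0)$ therefore gives exponential growth with probability arbitrarily close to one.

(b) Constants may now depend on $\sigma$, but not on $\eta$. A plan determines noise values $v_k$ through $y_k=Ay_{k-1}+Bu_k+\sigma v_k$, with $y_{-1}=y_{\rm ini}$. For a quadratic form $Q$,
$$
|h|_\Sigma^2=Q(z)+\sum_{k\ge0}(u_k^2+v_k^2).
$$
The competitor from (a) shows that $|h|_\Sigma\lesssim\|z\|$.

Let $e=(e_1,e_2)=(B,\sigma)/\sqrt{B^2+\sigma^2}$, and write $(u_0,v_0)=\lambda e+\mu e^\perp$. Put $\lambda_0=-Ay_{\rm ini}/\sqrt{B^2+\sigma^2}$. We make two comparisons.

- Suppose that $|u_0|>|e_1\lambda|$. Replacing $(u_0,v_0)$ by $\lambda e$ preserves every output and does not increase the cost. By (11), $\mu^2\lesssim\eta\|z\|^2$.
- Suppose that $|u_0|>|e_1\lambda_0|$. The plan with $(u_0,v_0)=\lambda_0e$ and all later entries zero has zero outputs and no larger cost. By (11), $\lambda^2+\mu^2-\lambda_0^2\lesssim\eta\|z\|^2$.

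Together these give $|u_0|-|e_1\lambda_0|\lesssim\sqrt\eta\,\|z\|$. Hence, for any prescribed $\eta'>0$, every design satisfies
$$
|Bu(t)|\le k|y(t-1)|+\eta'\big(|y(t-1)|+|Bu(t-1)|\big),\qquad k=\frac{\mathrm{SNR}}{1+\mathrm{SNR}}|A| .
$$

Suppose that $|A|>1+\mathrm{SNR}$, that is, $|A|-k>1$. Choose $\theta>0$ and $\rho>1$ with $|A|-(1+\theta)k>\rho$. For small $\eta'$, the function $V=|y|-\theta|Bu|$ satisfies $V(t)\ge\rho V(t-1)-\sigma|v(t)|$. The loop diverges as in (12).

Suppose instead that $|A|<1+\mathrm{SNR}$. Take $f_1=0$, $f_2=\|\cdot\|_1$ and $\varphi(t)=\epsilon t$. Choose $\epsilon$ so small that $\epsilon|h_y|_N<\|y\|_1$ for all $y\ne0$, where $h_y$ has future output $y$ and all other entries zero. Subtracting $h_y$ improves any plan with $y\ne0$. So every optimal plan has $y=0$, and thus $\lambda=\lambda_0$.

The second competitor has the same cost, which gives $\mu^2\lesssim\eta\|z\|^2$. Therefore
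$$
Bu(t)=-\frac{\mathrm{SNR}}{1+\mathrm{SNR}}Ay(t-1)
$$
up to an error $\lesssim\sqrt\eta\,\|z\|$. For small $\theta$, and then small $\eta$, the function $V=|y|+\theta|Bu|$ satisfies $V(t)\le\rho V(t-1)+\sigma|v(t)|$ with $\rho<1$. $\blacksquare$

### B. The 1-Norm with Uniform Excitation

The simulations in [1] combine uniform excitation, Gaussian noise and the 1-norm on a short record. For stable systems, this combination fails on long records.

**Proposition V.1 (Loss of Feedback):** Let $A$ be Schur stable and $q=1$. Let $H$ be the Hankel matrix of one open-loop record whose inputs are i.i.d. and uniform on $[-1,1]^m$. Almost surely there are numbers $\eta_T\to0$ such that, for all large $T$, every admissible design and all $(z,y_{\rm r})$,
$$
\|U_{\rm f}g\|_\infty\le\max\big\{2\|u_{\rm ini}\|_\infty,\ \eta_T\|\operatorname{col}(y_{\rm ini},y_{\rm r})\|_\infty\big\}.
$$

In particular, a controller that starts with $u_{\rm ini}=0$ plans a vanishing input, whatever its reference and its Wasserstein radius.

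*Proof:* The record differs from a stationary ergodic trajectory by a vanishing transient. Since $F$ has full row rank, a stationary window has support $[-1,1]^{mL}\times\mathbb R^{pL}$. Almost surely the columns become dense in this set. So, for every $b>0$, their convex hull eventually contains $[-\frac12,\frac12]^{mL}\times[-b,b]^{pL}$.

Let $h'$ have past $z$, zero future input, and future output $y_{\rm r}$. It minimizes $f_1+f_2+\psi$, and
$$
|h'|_N\le\max\{2\|u_{\rm ini}\|_\infty,\ \|\operatorname{col}(y_{\rm ini},y_{\rm r})\|_\infty/b\}.
$$
Now use $\|U_{\rm f}g\|_\infty\le\|g\|_1$ and (10), and let $b$ grow slowly with $T$. $\blacksquare$

## VI. Conclusion

Under the stated assumptions, the worst-case regret of regularized DeePC is governed by the information that the regularizer has about the experiment. Fixed regularizers leave a floor of order $\sigma^2$ at every record length and weight, while instruments built from the excitation remove it at the optimal rate. In closed loop, the same inability to average noise produces a stabilization threshold that more data do not overcome.

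Several questions remain open. We have not treated task-dependent weights in Theorem IV.1 or the matching upper bound for $pT_{\rm ini}>n$. The exact stabilization threshold for higher-order systems is also unknown.

## References

[1] J. Coulson, J. Lygeros, and F. Dörfler, "Regularized and distributionally robust data-enabled predictive control," *IEEE CDC*, 2019. arXiv:1903.06804.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *ECC*, 2019.

[3] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, 2005.

[4] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Automatic Control*, 2021.

[5] L. Huang, J. Zhen, J. Lygeros, and F. Dörfler, "Robust data-enabled predictive control: Tractable formulations and performance guarantees," *IEEE Trans. Automatic Control*, 2023.

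[6] A. Sasfi, J. Eising, and F. Dörfler, "Soft projections for robust data-driven control," arXiv:2604.00900, 2026.

[7] F. Dörfler, J. Coulson, and I. Markovsky, "Bridging direct and indirect data-driven control formulations via regularizations and relaxations," *IEEE Trans. Automatic Control*, 2023.

[8] P. Mattsson, F. Bonassi, V. Breschi, and T. B. Schön, "On the equivalence of direct and indirect data-driven predictive control approaches," *IEEE Control Systems Letters*, 2024.

[9] K. Moffat, F. Dörfler, and A. Chiuso, "The bias of subspace-based data-driven predictive control," arXiv:2507.02468, 2025.

[10] A. Sasfi, I. Markovsky, A. Padoan, and F. Dörfler, "Gaussian behaviors: representations and data-driven control," arXiv:2504.15838, 2025.

[11] M. Klädtke and M. Schulze Darup, "On data usage and predictive behavior of data-driven predictive control with 1-norm regularization," *IEEE Control Systems Letters*, 2025.

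[12] X. Zeng, L. Bako, and N. Ozay, "Noise sensitivity of the semidefinite programs for direct data-driven LQR," arXiv:2412.19705.

[13] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limits of data-driven predictive control," arXiv:2611.15289, 2026.

[14] J.-W. van Wingerden, S. P. Mulders, R. Dinkla, T. Oomen, and M. Verhaegen, "Data-enabled predictive control with instrumental variables: the direct equivalence with subspace predictive control," *IEEE CDC*, 2022.

[15] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[16] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[17] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

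[18] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, 2002.

[19] D. Pollard, "Asymptotics for least absolute deviation regression estimators," *Econometric Theory*, 1991.

[20] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

[21] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automatic Control*, 2007.
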